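# Doubly Robust and Minimax Estimation of Treatment Effects for General Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference in natural parameters (DINA) measures a heterogeneous treatment effect when the response follows an exponential family. Gao and Hastie (2021) estimate a linear DINA at the rate $n^{-1/2}+c_n^2$, where $c_n$ bounds the errors of all nuisance estimators. We separate the error $\epsilon$ of the baseline from the error $\delta$ of the propensity score. For every infinitely divisible family, including the gamma, negative binomial and inverse Gaussian, we attain the doubly robust rate $n^{-1/2}+\epsilon\delta$. In a randomized experiment this gives root-$n$ inference with an arbitrarily wrong baseline. Bounded responses can be harder. With $\epsilon$ measured in $L_p$, a binomial response with $m$ trials adds the term $\epsilon^{\min(p,2m)}$. A continuous response truncated to an interval multiplies $n^{-1/2}$ by a factor that grows to $(\log n/\log\log n)^{1/2}$. We prove matching lower bounds for all three rates whenever $\epsilon\delta\le1/\log n$.

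**Keywords:** Heterogeneous treatment effect; Exponential family; Double robustness; Non-collapsibility; Minimax rate

## 1. Introduction

Treatment effects on counts, proportions and positive measurements are often modeled on the natural parameter scale. Gao and Hastie (2021) call this estimand DINA and model it as $\tau(x)=x^\top\beta$, leaving the control baseline $\eta_0(x)$ and the propensity score $e(x)$ unrestricted. Their main result (their Proposition 1) bounds the error in $\beta$ by $n^{-1/2}+c_n^2$, where $c_n$ is the $L_2$ error of two nuisance functions. These functions are computed from estimates of $e$ and of the natural parameters in both arms, so $c_n$ is in general the largest of three errors.

There are two reasons to want more.

1. The propensity score is often much easier to learn than the baseline, and in an experiment it is known. The bound $c_n^2$ gains nothing from this.
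2. For the identity and log links, the square can be replaced by the product of the two errors (Robins and Rotnitzky, 2001). For other links, non-collapsibility leaves a squared baseline error in the usual orthogonal score. One would like to know whether that term belongs to the score or to the problem.

In this paper, we show that the answer depends on the carrier of the family. Let $\epsilon$ be the $L_p$ error of the baseline, $2\le p<\infty$, and let $\delta$ be the $L_2$ error of the propensity score. Put
$$K_n=\frac{\log(16+n\epsilon^{2p})}{\log\log(16+n\epsilon^{2p})}.$$
Our main results are the following minimax rates.

| Response | Minimax rate | Result |
|---|---|---|
| Any infinitely divisible family, and two further classes | $n^{-1/2}+\epsilon\delta$ | Proposition 1 |
| Binomial with $m$ trials | $n^{-1/2}+\epsilon\delta+\epsilon^{\min(p,2m)}$ | Proposition 2 |
| Any finite support, $p=2$ | $n^{-1/2}+\epsilon\delta+\epsilon^2$ | Proposition 2 |
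| Positive $C^2$ carrier on $[0,1]$ | $(K_n/n)^{1/2}+\epsilon\delta$ | Proposition 3 |

For $p=2$, none of these exceeds the order of $n^{-1/2}+\max(\epsilon,\delta)^2$, and the gain can be a power of $n$. For example, take a negative binomial response with $\epsilon=n^{-1/10}$ and $\delta=n^{-2/5}$. The earlier bound is $n^{-1/5}$, and ours is $n^{-1/2}$.

The method has two steps:

1. Fit the baseline and the propensity score by any algorithm.
2. Transform the response so that its conditional mean is the same, or nearly the same, in both arms at the true effect. Then choose the effect that makes the transformed response uncorrelated with the treatment residual.

Section 2 states the problem and reviews earlier work. Section 3 separates the contributions of confounding and non-collapsibility. Section 4 constructs the doubly robust estimator. Section 5 treats bounded responses and the remaining families, and Section 6 discusses limitations. The proofs are in the appendix.

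## 2. Background

### 2.1 Problem formulation

Let $\kappa$ be a known measure on $\mathbb R$ that is not concentrated at one point. When it has a Lebesgue or counting density, we write that density as $\kappa(y)$. Define
$$F_\theta(dy)=e^{\theta y-\psi(\theta)}\kappa(dy),\qquad\theta\in\Theta,$$
where $\Theta$ is the interior of the natural parameter space. We write $\mathbb E_\theta$ for expectation under $F_\theta$.

We observe $n\ge3$ independent copies of $(X,W,Y)$, with $X\in\mathbb R^d$ and
$$W\mid X\sim\mathrm{Ber}(e(X)),\qquad Y\mid X,W\sim F_{\eta_0(X)+WX^\top\beta}.\tag{1}$$
Under the stable unit treatment value and unconfoundedness assumptions, $x^\top\beta$ is the DINA of the two potential outcomes. The estimates $\hat\eta_0$ and $\hat e$ come from independent data and are treated as fixed.

**Assumption 1 (Boundedness).** We have $\|X\|\le1$ and $\beta\in\mathcal B=\{\beta':\|\beta'\|\le b\}$, with $b>0$. The functions $\eta_0,\hat\eta_0$ take values in a compact interval $I$ of positive length, and $J=I+[-b,b]\subset\Theta$.

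**Assumption 2 (Overlap and design).** The functions $e,\hat e$ take values in $[c_0,1-c_0]$, and $\mathbb E[XX^\top]\succeq\lambda I_d$. Here $0<c_0<1/2$ and $0<\lambda<1/d$.

**Assumption 3 (Nuisance errors).** For some $\epsilon,\delta\in[0,1]$, we have $\|\hat\eta_0-\eta_0\|_p\le\epsilon$ and $\|\hat e-e\|_2\le\delta$, with norms taken under the law of $X$.

No smoothness or sparsity is assumed. The upper bounds hold with the same proofs if $x$ in $x^\top\beta$ is replaced by a known bounded feature vector. The restriction $\epsilon\le1$ is a normalization, and any constant may replace $1$.

The minimax risk is
$$R_n(\epsilon,\delta)=\sup_{\hat\eta_0,\hat e}\ \inf_{\hat\beta}\ \sup_P\ \mathbb E_P\|\hat\beta-\beta\|,$$
where $P$ ranges over the laws (1) that satisfy Assumptions 1–3. Constants $c,C>0$ depend only on $\kappa,I,b,c_0,\lambda,d,p$ and may change from line to line.

### 2.2 Literature

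DINA extends the partially linear method of Robinson (1988) and uses the cross-fitting of Chernozhukov et al. (2018). Double robustness with respect to the baseline and the propensity score is known for the identity and log links (Robins and Rotnitzky, 2001; Yadlowsky et al., 2019). It fails for binary responses with the logit link (see Tan, 2019).

The odds ratio methods of Chen (2007), Tchetgen Tchetgen et al. (2010) and Tan (2019) use $\mathbb P(W=1\mid Y=y_0,X)$ in place of the propensity score. Under (1), its logit is
$$\operatorname{logit}e+y_0\tau-\psi(\eta_0+\tau)+\psi(\eta_0).$$
It is therefore unknown even in an experiment. If it is estimated from $\hat e$ and $\hat\eta_0$, the product of errors is again $\epsilon\delta+\epsilon^2$.

Higher-order orthogonal scores are developed by Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024). A score of order $k$ leaves a remainder $\mathbb E|\hat\eta_0-\eta_0|^{k+1}$, which can still be of order $\epsilon^2$ under an $L_2$ guarantee. The idea closest to ours is functional differencing (Bonhomme, 2012; Bonhomme et al., 2026), which seeks moments that are unbiased at every nuisance value. Such moments need not exist. We construct them for large classes of families in (1), and we find the exact cost in two classes where the doubly robust rate is impossible.

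Our minimax framework is the structure-agnostic one of Balakrishnan et al. (2023). Jin et al. (2025) prove a product lower bound for the partially linear model with binary treatment, without fixing the response family. Jin and Syrgkanis (2025) show that a squared error is unavoidable for a class of generalized regression functionals, including the average log odds difference. The Bernoulli case of our Proposition 2 is the analogue of their result in model (1).

Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) improve on the product rate in the partially linear model by using the learner's whole hypothesis class. Our estimators and lower bounds use only the fitted functions.

## 3. DINA and response transforms

A *transform* is a pair of measurable functions $g_w(y;u,t)$, $w\in\{0,1\}$. Here $u\in I$ is a fitted baseline value and $t\in[-b,b]$ is a candidate effect. Write $M_w(\theta)=\mathbb E_\theta g_w(Y;u,t)$, suppressing $u$ and $t$. Define
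$$\Psi_n(\beta')=\frac1n\sum_{i=1}^nX_i\{W_i-\hat e(X_i)\}\,g_{W_i}\big(Y_i;\hat\eta_0(X_i),X_i^\top\beta'\big),\qquad\Psi=\mathbb E\Psi_n.\tag{2}$$
Put $\eta=\eta_0(X)$, $u=\hat\eta_0(X)$, $\tau=X^\top\beta$ and $t=X^\top\beta'$. Conditioning on $X$ gives
$$\begin{aligned}\Psi(\beta')={}&\mathbb E\big[Xe(1-\hat e)\{M_1(\eta+\tau)-M_1(\eta+t)\}\big]\\&+\mathbb E\big[X(e-\hat e)M_0(\eta)\big]+\mathbb E\big[Xe(1-\hat e)\{M_1(\eta+t)-M_0(\eta)\}\big].\end{aligned}\tag{3}$$
The first term identifies $\beta$. The other two are biases.

### 3.1 Confounding

The second term of (3) is $O(\epsilon\delta)$ if $M_0$ is Lipschitz and $M_0(u)=0$. Lemma 3 in the appendix shows that an error of this order is unavoidable in every exponential family, provided $\epsilon\delta\le1/\log n$.

### 3.2 Non-collapsibility

The third term survives randomization, like the omitted covariate bias of Gail et al. (1984). Consider the linear transform
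$$g_w(y;u,t)=\frac{y-\psi'(u+wt)}{\psi''(u+wt)}.\tag{4}$$
Up to a positive weight depending on $x$, it gives the score of Gao and Hastie (2021) at the fitted natural parameters $u$ and $u+t$. For this transform,
$$M_1(\eta+t)-M_0(\eta)=\frac12\Big\{\frac{\psi'''}{\psi''}(u+t)-\frac{\psi'''}{\psi''}(u)\Big\}(\eta-u)^2+O(|\eta-u|^3).$$
The quadratic term vanishes identically only when $\psi'''/\psi''$ is constant. Up to an affine change of $Y$, this means the Gaussian and Poisson families. We therefore allow transforms that are nonlinear in $y$.

We use the following conditions, required for all $u,\eta\in I$, $|t|\le b$ and $\theta\in J$.

- **(T1) Centering.** $|M_0(\eta)|\le C_1|\eta-u|$.
- **(T2) Matching.** $|M_1(\eta+t)-M_0(\eta)|\le B(|\eta-u|)$ for a function $B$.
- **(T3) Monotonicity.** $M_1'(\theta)\ge c_1>0$.
- **(T4) Size.** A function $\bar g(y;u)$ bounds both $|g_w(y;u,0)|$ and the Lipschitz constant of $g_w(y;u,\cdot)$. It satisfies $\mathbb E_\theta\bar g^2\le S^2$, where $S\ge1$.

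Sometimes we replace (T3) by its local version:

- **(T3′)** $|M_1'(\theta)-1|\le C_1|\theta-u-t|$.

In every family, (4) satisfies (T1)–(T4) with $B(v)=Cv^2$ and $S=C$. Our aim is to reduce $B$ while keeping $S$ small.

## 4. Doubly robust DINA for exponential family

Consider three conditions on the family.

- **(E1)** Some $F_{\theta_0}$, $\theta_0\in\Theta$, is infinitely divisible.
- **(E2)** The carrier has a density on $\mathbb R$ or $\mathbb Z$. For some nonzero $h$ in that set, $\kappa(y-h)=0$ wherever $\kappa(y)=0$, and $\sup_{\theta\in J}\mathbb E_\theta[\{\kappa(Y-h)/\kappa(Y)\}^2]<\infty$.
- **(E3)** The carrier has a locally absolutely continuous density on $\mathbb R$, and $\sup_{\theta\in J}\mathbb E_\theta[\{\kappa'(Y)/\kappa(Y)\}^2]<\infty$.

Condition (E1) covers the Gaussian, Poisson, gamma, negative binomial, inverse Gaussian, Tweedie and hyperbolic secant families. It requires no regularity of the carrier.

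**Claim 1.** *Under any one of (E1)–(E3), there are a function $T(y;t)$ and a smooth function $\Phi$ on $\mathbb R$, with $\Phi'>0$, such that*
$$\mathbb E_\theta T(Y;t)=\Phi(\theta-t),\qquad\theta\in J,\ |t|\le b.\tag{5}$$
*The transform $g_w(y;u,t)=T(y;wt)-\Phi(u)$ satisfies (T1)–(T4) with $B=0$ and $S=C$.*

### 4.1 Interpretation

A non-Gaussian infinitely divisible response contains a Poisson process of jumps. Adding $\tau$ to the natural parameter multiplies the intensity of jumps of size $v$ by $e^{\tau v}$. The jump counts therefore follow a log-link model, whatever the link for $Y$ is. Weighting each jump by $e^{-\tau v}$ removes the treatment effect.

The jumps are unobserved. However, $Y$ is sufficient, so the conditional mean of their weighted sum given $Y$ does not involve the baseline. This conditional mean is $T$.

Conditions (E2) and (E3) give closed forms through the classical shift and integration by parts identities (Robbins, 1956; Hudson, 1978). Some examples follow, with any $h>0$ in the last row.

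| Family | $\kappa(y)$ | $T(y;t)$ | $\Phi(s)$ |
|---|---|---|---|
| Gaussian | $e^{-y^2/2}$ | $y-t$ | $s$ |
| Poisson | $1/y!$ | $e^{-t}y$ | $e^s$ |
| Zero-truncated Poisson | $1_{\{y\ge1\}}/y!$ | $e^{-t}y1_{\{y\ge2\}}$ | $e^s$ |
| Negative binomial, size $k$ | $\Gamma(y+k)/y!$ | $e^{-t}1_{\{y\ge1\}}\,y/(y+k-1)$ | $e^s$ |
| Gamma, shape $k\ge1$ | $y^{k-1}$ | $e^{-th}(1-h/y)^{k-1}1_{\{y>h\}}$ | $e^{hs}$ |

### 4.2 Algorithm

**Algorithm 1.** Divide the data into two folds of size $n$.

1. On the first fold, fit $\hat e$ and $\hat\eta_0$. Clip them to $[c_0,1-c_0]$ and $I$.
2. On the second fold, let $\hat\beta$ minimize $\|\Psi_n(\beta')\|$ over $\mathcal B$.
3. Optionally, exchange the folds and average the two estimates.

Under (T3′) we use a *local version* of step 2. We first compute a pilot $\bar\beta$ from the transform (4). We then minimize over those $\beta'\in\mathcal B$ within distance $r=c_0^2\lambda/(6C_1)$ of $\bar\beta$.

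We state results for step 2, conditionally on the first fold. Error bounds pass to the average by the triangle inequality.

### 4.3 Theoretical properties

**Proposition 1.** *Suppose that Assumptions 1–3 and one of (E1)–(E3) hold. Use Algorithm 1 with the transform of Claim 1.*

1. *We have $\mathbb E\|\hat\beta-\beta\|\le C(n^{-1/2}+\epsilon\delta)$.*
2. *If $\epsilon\delta\le1/\log n$, then $R_n(\epsilon,\delta)\ge c(n^{-1/2}+\epsilon\delta)$.*
3. *If $\beta$ is fixed with $\|\beta\|<b$, and $\epsilon\delta=o(n^{-1/2})$, then*
$$\hat\beta-\beta=\Gamma^{-1}\{\Psi_n(\beta)-\Psi(\beta)\}+o_P(n^{-1/2}),\qquad\Gamma=\mathbb E[XX^\top e(1-\hat e)\Phi'(\eta_0)].$$

In a randomized experiment we take $\hat e=e$. Then $\sqrt n(\hat\beta-\beta)$ has a centered normal limit for every fixed $\hat\eta_0$, even a constant. In these families, non-collapsibility has no effect on the rate.

## 5. DINA for bounded responses

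### 5.1 Finite support

Let $Y$ be binomial with $m$ trials and success probability $\pi(\theta)=e^\theta/(1+e^\theta)$. Put
$$\pi_w=\pi(u+wt),\quad\Delta=\pi_1-\pi_0,\quad U_w(\theta)=\frac{\pi(\theta)-\pi_w}{\pi_w(1-\pi_w)},\quad\gamma_j=\frac{\binom{2m-1-j}{m-1}}{\binom{2m-2}{m-1}}.$$
We choose the transform whose means are
$$M_w(\theta)=\sum_{j=1}^m\gamma_j\{(2w-1)\Delta\}^{j-1}U_w(\theta)^j.\tag{6}$$
To obtain $g_w$, expand (6) in powers of $\pi(\theta)$ and replace $\pi(\theta)^j$ by its unbiased estimator $\binom yj/\binom mj$.

**Claim 2.** *The transform (6) satisfies*
$$M_1(\eta+t)-M_0(\eta)=(-1)^m\binom{2m-2}{m-1}^{-1}\Delta^{2m-1}\{U_0(\eta)U_1(\eta+t)\}^m.$$

The two means thus agree up to order $|\eta-u|^{2m}$, although each is a polynomial of degree only $m$.

**Proposition 2.** *Under Assumptions 1–3, consider either of the following cases.*

1. *The family is binomial with $m$ trials, and $r_n=n^{-1/2}+\epsilon\delta+\epsilon^{\min(p,2m)}$. Use the local algorithm with (6).*
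2. *The carrier has finite support, $p=2$, and $r_n=n^{-1/2}+\epsilon\delta+\epsilon^2$. Use Algorithm 1 with (4).*

*Then $\mathbb E\|\hat\beta-\beta\|\le Cr_n$. If $\epsilon\delta\le1/\log n$, then $R_n(\epsilon,\delta)\ge cr_n$.*

For $p\ge2m$ and a known propensity score, root-$n$ estimation in the binomial family is possible exactly when $\epsilon=O(n^{-1/(4m)})$.

### 5.2 Truncated responses

Now let the carrier be positive on $[0,1]$ and zero outside. Examples are the continuous Bernoulli family and a Gaussian family truncated on both sides. The density jumps at both endpoints, and none of (E1)–(E3) holds. In the appendix we construct transforms that match to any order $K$ with $S=O(\sqrt K)$. This growth turns out to give the optimal rate.

**Proposition 3.** *Suppose that Assumptions 1–3 hold and that $\kappa$ is supported on $[0,1]$ with a strictly positive $C^2[0,1]$ density. There is a transform for which Algorithm 1 satisfies*
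$$\mathbb E\|\hat\beta-\beta\|\le C\{(K_n/n)^{1/2}+\epsilon\delta\}.$$
*If $\epsilon\delta\le1/\log n$, then $R_n(\epsilon,\delta)\ge c\{(K_n/n)^{1/2}+\epsilon\delta\}$.*

In an experiment with an inconsistent baseline, the exact rate is therefore
$$\Big(\frac{\log n}{n\log\log n}\Big)^{1/2}.$$
The transform depends on $\epsilon$ only through its order. Choosing the order for $\epsilon=1$ gives the displayed rate, plus $\epsilon\delta$, without knowledge of either error.

### 5.3 Remaining families

Suppose that $\kappa$ has infinite support. Let $q_K(\cdot;\theta)$ be the unique polynomial of degree at most $K$ such that
$$\mathbb E_\theta[q_K(Y;\theta)q(Y)]=\mathbb E_\theta q'(Y)\quad\text{for all polynomials $q$ of degree at most $K$}.\tag{7}$$
Take $g_w(y;u,t)=q_K(y;u+wt)$. The case $K=1$ is (4).

**Proposition 4.** *Under Assumptions 1–3:*

1. *If $\kappa$ has infinite support, then $R_n(\epsilon,\delta)\le C(n^{-1/2}+\epsilon\delta+\epsilon^p)$.*
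2. *If $\kappa$ has bounded support and a nonzero absolutely continuous part, then $R_n(\epsilon,\delta)\le C(n^{-1/2}e^{CK_n}+\epsilon\delta)$.*

Part 1 is an instance of the higher-order orthogonalization cited in Section 2.2, included so that every family is covered. In part 2, $e^{CK_n}=n^{o(1)}$. That part allows arbitrary behavior at the endpoints, as well as atoms.

## 6. Discussion

The squared baseline error in the DINA bound can be removed in every infinitely divisible family. It can be replaced by a logarithmic factor for truncated continuous responses. Under $L_2$ guarantees it is unavoidable for finitely supported responses. Several questions remain.

1. **Unknown dispersion.** The transforms use the carrier, including any shape or size parameter. They rely on the full model (1), and a correct conditional mean alone is not enough.
2. **Efficiency.** We have optimized rates. When both nuisance estimates are accurate, the linear transform may have a smaller asymptotic variance.
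3. **Other regimes.** We do not claim that Proposition 4 is sharp, and we have not determined the minimax rate for $\epsilon\delta>1/\log n$. The Cox model is outside the scope of this paper.

## Appendix A. Proofs

Throughout, $\delta_{\{a\}}$ is the unit mass at $a$. For a measure $h$ we write $\tilde h(z)=\int e^{zy}h(dy)$, and likewise for a density.

### A.1 Doubly robust families

**Proof of Claim 1.** Assume (E1), and let $\Pi$ be the Lévy measure of $F_{\theta_0}$. If $\Pi=0$, the family is Gaussian with some variance $\sigma^2$. Then take $T=y-\sigma^2t$ and $\Phi=\psi'$.

Otherwise, choose a compact set $E\not\ni0$ with $\Pi(E)>0$. By the Lévy–Khintchine formula, $Y\sim F_{\theta_0}$ can be written as
$$Y=Y'+\sum_{j=1}^NV_j,$$
where $\{V_j\}$ is a Poisson process on $E$ with intensity $\Pi$, independent of $Y'$.

Tilt the joint law by $\exp\{(\theta-\theta_0)Y-\psi(\theta)+\psi(\theta_0)\}$, so that $Y\sim F_\theta$. This density is a function of $Y'$ times $\prod_je^{(\theta-\theta_0)V_j}$. Hence $\{V_j\}$ becomes a Poisson process with intensity $e^{(\theta-\theta_0)v}\Pi(dv)$ on $E$. The density is also a function of $Y$ alone, so the conditional law of $\{V_j\}$ given $Y$ does not depend on $\theta$. Define
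$$T(y;t)=\mathbb E\Big[\sum_jV_je^{-tV_j}\,\Big|\,Y=y\Big],\qquad\Phi(s)=\int_Eve^{(s-\theta_0)v}\Pi(dv).$$
Then (5) holds, and $\Phi'(s)=\int_Ev^2e^{(s-\theta_0)v}\Pi(dv)>0$. Both $|T|$ and $|\partial_tT|$ are at most $C\,\mathbb E[N\mid Y=y]$. By Jensen's inequality, this envelope has second moment at most $C\,\mathbb E_\theta N^2\le C$ for $\theta\in J$.

Under (E2), a change of variable gives $\mathbb E_\theta[\kappa(Y-h)/\kappa(Y)]=e^{h\theta}$. Take $T=h^{-1}e^{-th}\kappa(y-h)/\kappa(y)$ and $\Phi(s)=h^{-1}e^{hs}$.

Under (E3), $\kappa'=0$ almost everywhere on $\{\kappa=0\}$. The function $\kappa(y)e^{\theta y}$ and its derivative are therefore integrable, so the derivative integrates to zero. Take $T=-\kappa'(y)/\kappa(y)-t$ and $\Phi(s)=s$.

In the last two cases, (T4) follows from the assumed second moments. In all cases $M_w(\theta)=\Phi(\theta-wt)-\Phi(u)$, which gives (T1)–(T3) with $B=0$. ∎

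**Proof of Proposition 1.** Part 1 follows from Claim 1 and Lemma 1 below. Part 2 is Lemma 3.

For part 3, (3) and (5) give $\Psi(\beta)=O(\epsilon\delta)$ and
$$\Psi(\beta')=\Psi(\beta)-\Gamma(\beta'-\beta)+O(\|\beta'-\beta\|^2),\qquad\Gamma\succeq cI_d.$$
Apply the maximal inequality stated in the proof of Lemma 1 to the increments of the summands of (2) over $\|\beta'-\beta\|\le n^{-1/3}$. After rescaling this ball, it bounds the increments of $\Psi_n-\Psi$ by $O_P(n^{-5/6})$. Thus, uniformly on the ball,
$$\Psi_n(\beta')=\Psi_n(\beta)-\Gamma(\beta'-\beta)+o_P(n^{-1/2}).$$
With probability tending to one, the ball contains both $\hat\beta$ and $\beta^*=\beta+\Gamma^{-1}\Psi_n(\beta)$, and it lies in $\mathcal B$. Hence $\|\Psi_n(\hat\beta)\|\le\|\Psi_n(\beta^*)\|=o_P(n^{-1/2})$. Substituting $\beta'=\hat\beta$ and using $\Psi(\beta)=o(n^{-1/2})$ gives the expansion. ∎

**Lemma 1.** *Under Assumptions 1–3 and (T1)–(T4),*
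$$\mathbb E\|\hat\beta-\beta\|\le C\big\{Sn^{-1/2}+\epsilon\delta+\mathbb EB(|\hat\eta_0(X)-\eta_0(X)|)\big\}.$$
*With (T3′) in place of (T3), the local algorithm satisfies the same bound for $\epsilon\le\epsilon_0$. The constants $C$ and $\epsilon_0>0$ may also depend on $c_1,C_1$, but not on $S$ or $B$.*

*Proof.* We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose that functions indexed by a fixed bounded subset of $\mathbb R^d$ are bounded by $\bar g$ and are $\bar g$-Lipschitz in the index. Then the expected supremum of their centered sample means is at most $C\|\bar g\|_2n^{-1/2}$. By (T4),
$$Z_n=\sup_{\mathcal B}\|\Psi_n-\Psi\|\quad\text{satisfies}\quad\mathbb EZ_n\le CSn^{-1/2}.$$

The last two terms of (3) have total norm at most $\rho=C_1\epsilon\delta+\mathbb EB(|\eta-u|)$. The first term equals $\Gamma(\beta')(\beta-\beta')$, where
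$$\Gamma(\beta')=\mathbb E\Big[XX^\top e(1-\hat e)\int_0^1M_1'\{\eta+t+s(\tau-t)\}\,ds\Big].$$
Under (T3), $\Gamma(\beta')\succeq c_0^2c_1\lambda I_d$. Since $\|\Psi(\beta)\|\le\rho$ and $\hat\beta$ is a minimizer,
$$c\|\hat\beta-\beta\|\le\|\Psi(\hat\beta)\|+\rho\le\|\Psi_n(\beta)\|+Z_n+\rho\le2Z_n+2\rho.\tag{8}$$

For the local algorithm, first apply (8) to the transform (4), for which $\rho\le C\epsilon$. If $\epsilon_0$ is small, Markov's inequality gives $\mathbb P(\|\bar\beta-\beta\|>r)\le Cn^{-1/2}$. This event contributes at most $Cn^{-1/2}$ to the risk, since $\mathcal B$ is bounded.

Outside this event, $\beta$ is feasible and $\|\hat\beta-\beta\|\le2r$. Taking $\epsilon_0\le r$, condition (T3′) gives
$$\Gamma(\hat\beta)\succeq\{c_0^2\lambda-C_1(\epsilon+2r)\}I_d\succeq\tfrac12c_0^2\lambda I_d.$$
So (8) holds again. ∎

For the lower bounds, let $u$ be the midpoint of $I$. A *configuration* $(\tau,G)$ consists of a number $|\tau|\le b$ and a law $G$ for $(\eta,e)\in I\times[c_0,1-c_0]$ such that
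$$\mathbb E_G|\eta-u|^p\le\epsilon^p/2,\qquad\mathbb E_G(e-\tfrac12)^2\le\delta^2/2.$$
Let $\mathbb Q_{\tau,G}$ be the law of $(W,Y)$ obtained by drawing $(\eta,e)\sim G$, then $W\sim\mathrm{Ber}(e)$, and then $Y\sim F_{\eta+W\tau}$. The next lemma uses the random nuisance device of Robins and Ritov (1997).

**Lemma 2.** *Let $(\tau,G)$ and $(\tau',G')$ be configurations. Suppose that $\mathbb Q_{\tau,G}$ and $\mathbb Q_{\tau',G'}$ have total variation distance at most $1/(2n)$, or squared Hellinger distance at most $1/(4n)$. Then $R_n(\epsilon,\delta)\ge|\tau-\tau'|/8$.*

*Proof.* Either condition bounds the total variation distance between the $n$-fold products by $1/2$.

Take $\hat\eta_0\equiv u$ and $\hat e\equiv1/2$. Let $X$ be uniform on the points $(1-j/N^2)\mathbf e_k$, for $1\le j\le N$ and $1\le k\le d$, where the $\mathbf e_k$ are the coordinate vectors. Assumption 2 holds for large $N$. Set $\beta=\tau\mathbf e_1$. At the points with $k=1$, draw the values of $(\eta_0,e)$ independently from $G$. At the other points, set them to $(u,1/2)$. By the law of large numbers, Assumption 3 holds with prior probability tending to one as $N\to\infty$.

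Two observations share a design point with probability at most $n^2/N$. Also, $\theta\mapsto F_\theta$ is Lipschitz in total variation on $J$. Therefore, up to $o(1)$ in total variation, the pairs $(W_i,Y_i)$ are independent given the covariates. They have law $\mathbb Q_{\tau,G}$ when $k=1$ and a fixed law otherwise.

Do the same with $(\tau',G')$, and condition both priors on Assumption 3. The two mixture laws of the sample are at distance at most $1/2+o(1)$. Le Cam's testing bound gives a risk of at least $\frac14|\tau-\tau'|\{1/2-o(1)\}$. Let $N\to\infty$. ∎

**Lemma 3.** *In every exponential family, $R_n(\epsilon,\delta)\ge c(n^{-1/2}+\epsilon\delta)$ if $\epsilon\delta\le1/\log n$.*

*Proof.* For the first term, take $G=G'=\delta_{\{(u,1/2)\}}$, $\tau=0$ and $\tau'=cn^{-1/2}$ in Lemma 2.

For the second term, assume $\epsilon\delta>0$. Fix $0<r_0\le1/4$ with $[u-2r_0,u+2r_0]\subset I$. Put
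$$\sigma=r_0\epsilon,\qquad h=c'\epsilon\delta,\qquad\gamma=\log\frac{1-c_0}{c_0},$$
with $c'$ small. Let $\xi=\sigma U+(h/\gamma)U'$, where $U$ has density $\cos^2(\pi s/2)$ on $[-1,1]$ and $U'$ is an independent standard Laplace variable. Let $\varrho$ be the density of $\xi$, and put $\varrho_h=\varrho(\cdot+h)$.

The Laplace factor gives $e^{-\gamma}\le\varrho_h/\varrho\le e^\gamma$. Convolution does not increase the Hellinger distance, so the other factor gives
$$\int(\sqrt{\varrho_h}-\sqrt\varrho)^2\le\frac{\pi^2h^2}{4\sigma^2}.$$

For the first configuration, let $W\sim\mathrm{Ber}(1/2)$ be independent of $\xi$, and put $\xi'=\xi-Wh$. Take $\tau=h$, let $\eta$ be $u+\xi'$ clipped to $I$, and let
$$e=\mathbb P(W=1\mid\xi')=\frac{\varrho_h(\xi')}{\varrho_h(\xi')+\varrho(\xi')}\in[c_0,1-c_0].$$
For small $c'$, we have $\|\eta-u\|_p\le\sigma+Ch\le\epsilon/2$ and
$$\mathbb E(e-\tfrac12)^2=\frac18\int\frac{(\varrho_h-\varrho)^2}{\varrho_h+\varrho}\le\frac{h^2}{\sigma^2}\le\frac{\delta^2}2.$$
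For the second configuration, take $\tau'=0$ and $e=1/2$, and let $\eta$ be $u+\xi$ clipped to $I$.

Couple the two through $(W,\xi)$. Unless clipping occurs, $Y$ has law $F_{u+\xi}$ in both. For $h\le r_0/2$, clipping has probability at most $\exp\{-\gamma r_0/(2h)\}$. Since $h\le c'/\log n$, this is at most $1/(2n)$ for small $c'$. Lemma 2 applies. ∎

### A.2 Finite support

**Proof of Claim 2.** Write $U_w$ for $U_w(\eta+wt)$, and put $\xi=e^{\eta-u}-1$. Then $U_w=\xi/(1+\pi_w\xi)$. By continuity we may assume $\xi\Delta\ne0$. Thus $1/U_1-1/U_0=\Delta$, and the numbers
$$a=\frac1{\Delta U_1},\qquad a'=-\frac1{\Delta U_0}$$
sum to one. We use the identity of Chaundy and Bullard (1960):
$$1=\sum_{k=0}^{m-1}\binom{m-1+k}{k}\{a^m(a')^k+(a')^ma^k\}.$$
For $a\in[0,1]$, it says that exactly one of two players is the first to win $m$ games. It is a polynomial identity, so it holds for all real $a$. Divide by $(aa')^m$ and put $j=m-k$:
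$$(-\Delta^2U_0U_1)^m=\sum_{j=1}^m\binom{2m-1-j}{m-1}\{(\Delta U_1)^j+(-\Delta U_0)^j\}.$$
The right side equals $\binom{2m-2}{m-1}\Delta\{M_1(\eta+t)-M_0(\eta)\}$. ∎

**Proof of Proposition 2.** *Upper bounds.* The transform (6) is smooth in $(u,t)$, with $M_0(u)=0$ and $M_1'(u+t)=1$. It therefore satisfies (T1), (T3′) and (T4) with $S=C$. Claim 2 gives (T2) with $B(v)=Cv^{2m}$. Since $I$ is bounded, $\mathbb E|\hat\eta_0-\eta_0|^{2m}\le C\epsilon^{\min(p,2m)}$. Lemma 1 gives the bound in case 1 for $\epsilon\le\epsilon_0$, and the bound is trivial for larger $\epsilon$. Case 2 is Lemma 1 applied to (4).

*Lower bounds.* Let the support have $m+1$ points. By Lemma 3, it remains to prove $R_n\ge c\epsilon^p$ in general and $R_n\ge c\epsilon^{2m}$ for the binomial. Assume $\epsilon>0$. We take $e=1/2$ throughout, so that $G$ is a law for $\eta$ alone.

The entire function $\tilde\kappa$ has countably many zeros. We can therefore fix $\tau\in(0,b/2)$ such that
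$$\tilde\kappa(z)\text{ and }\tilde\kappa(z+\tau)\text{ have no common zero}.\tag{9}$$

Suppose that $\mathbb E_\eta g_0=\mathbb E_{\eta+\tau}g_1$ for all $\eta\in I$. By (9), the common value extends to an entire function. It has finite order, being an entire quotient of functions of finite order. It is bounded for large $|\operatorname{Re}z|$, where an extreme support point dominates the denominator. By the Phragmén–Lindelöf theorem it is also bounded in the remaining strip, so it is constant. By completeness, $g_0$ and $g_1$ equal the same constant.

Consequently, the space $\mathcal V$ of functions $\eta\mapsto\mathbb E_\eta g_0+\mathbb E_{\eta+\tau}g_1$ on $I$ has dimension $2m+1$. Fix a norm on it. For any $G$ and any $0<h\le b/2$, the functional
$$\mathcal L(\mathbb E_\cdot g_0+\mathbb E_{\cdot+\tau}g_1)=\int(\mathbb E_{\eta+\tau+h}g_1-\mathbb E_{\eta+\tau}g_1)\,dG(\eta)$$
is well defined on $\mathcal V$. It vanishes on constants and has norm at most $Ch$.

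Suppose that $\mathcal L(v)=\sum_j\omega_jv(\eta_j)$ with $|\omega_j|\le G(\{\eta_j\})$. Then $G'=G+\sum_j\omega_j\delta_{\{\eta_j\}}$ is a probability law, and
$$\mathbb Q_{\tau,G'}=\mathbb Q_{\tau+h,G}.$$

First choose $2m+1$ fixed points $\eta_j\in I$ whose evaluations form a basis of the dual of $\mathcal V$. Then $|\omega_j|\le Ch$. Let $G$ put mass $c\epsilon^p$ at each point and the rest at $u$. For small $c$ and $h=c'\epsilon^p$ with $c'$ smaller still, both $(\tau+h,G)$ and $(\tau,G')$ are configurations. Lemma 2 gives $R_n\ge c\epsilon^p$.

For the binomial, inclusion and a comparison of dimensions show that
$$\mathcal V=\Big\{\frac{P(e^\eta)}{(1+e^\eta)^m(1+e^{\eta+\tau})^m}:\ \deg P\le2m\Big\}.$$
Let $G$ be uniform on $\eta_j=u+cj\epsilon$, $0\le j\le2m$. The Lagrange basis of $\mathcal V$ at these points has norms at most $C\epsilon^{-2m}$. Hence $|\omega_j|\le Ch\epsilon^{-2m}$, and we may take $h=c'\epsilon^{2m}$. Lemma 2 completes the proof. ∎

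### A.3 Truncated responses

**Proof of Proposition 3, upper bound.** On $[0,1]$ put $\ell(y)=\kappa(y)(e^{ty}-1)/t$, with $\ell(y)=y\kappa(y)$ at $t=0$. Then $\ell$ depends smoothly on $t$, and
$$\ell(0)=0,\qquad\ell(1)\ge c,\qquad\tilde\kappa(z)+t\tilde\ell(z)=\tilde\kappa(z+t).$$
For $k\in C^2[0,1]$, extended by zero, the distributional derivative is
$$Dk=k(0)\delta_{\{0\}}-k(1)\delta_{\{1\}}+k'(y)\,dy,$$
and $\widetilde{Dk}(z)=-z\tilde k(z)$. All bounds below are uniform in $u\in I$ and $|t|\le b$.

*Step 1: an invertible operator.* Two integrations by parts give
$$z\tilde k(z)=k(1)e^z-k(0)+O\{(1+|e^z|)/|z|\}.$$
Since $\kappa(0)\ell(1)\ge c$ and $\ell(0)=0$, there is a constant $z_0$ such that
$$|z\tilde\kappa(z)|+|z\tilde\ell(z)|\ge c(1+|e^z|)\qquad\text{for }|z|\ge z_0.\tag{10}$$

Let $Q$ be the real monic polynomial whose roots are the zeros of $z\tilde\kappa(z)$ in $|z|\le z_0$, with multiplicity. Put $N=\deg Q$. For $j=1,2$, let $H_j$ consist of the real $h\in L_2[0,j]$ for which $\tilde h/Q$ is entire. Its orthogonal complement is the $N$-dimensional solution space of $Q(d/dy)\nu=0$. Define
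$$\mathcal R(\phi,\varphi)=\varphi*D\kappa-\phi*D\ell.$$
This is a continuous analogue of the resultant matrix (cf. Gohberg and Heinig, 1976). The transform of $\mathcal R(\phi,\varphi)$ is $-z(\tilde\varphi\tilde\kappa-\tilde\phi\tilde\ell)$, so $\mathcal R$ maps $H_1\times L_2[0,1]$ into $H_2$. We claim that this map is a bijection.

Identify $L_2[0,2]$ with $L_2[0,1]^2$. The point masses contribute the invertible map
$$(\phi,\varphi)\mapsto\big(\kappa(0)\varphi,\ \ell(1)\phi-\kappa(1)\varphi\big),$$
and the remainder is Hilbert–Schmidt. Thus $\mathcal R$ is Fredholm of index zero on the full spaces. The restricted domain and target both have codimension $N$, so the restriction also has index zero.

Suppose that $\mathcal R(\phi,\varphi)=0$ with $\phi\in H_1$. The function $\Xi=\tilde\phi/\tilde\kappa=\tilde\varphi/\tilde\ell$ has no pole in $|z|\le z_0$, and $\Xi(0)=0$. Outside that disc, (10) gives
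$$|\Xi(z)|\le C|z|\,\frac{|\tilde\phi(z)|+|\tilde\varphi(z)|}{1+|e^z|}.$$
So $\Xi$ is entire and $O(|z|)$. It is $o(|z|)$ on the imaginary axis by the Riemann–Lebesgue lemma. Hence $\Xi=0$ and $\phi=\varphi=0$. This proves the claim. The spaces do not depend on $t$, so $\mathcal R^{-1}$ and its first two $t$-derivatives are uniformly bounded.

*Step 2: the adjoint equation.* Define
$$A_kP(y)=k(0)P(y)-k(1)P(y+1)+\int_0^1P(y+v)k'(v)\,dv.$$
Let $q=(q_1,q_2)$ be a pair of functions on $[0,1]$ with sup norms and Lipschitz constants at most $C$. Let $P\in H_2$ represent the functional $\chi\mapsto\langle\mathcal R^{-1}\chi,q\rangle$. Then $\|P\|_2\le C$, and
$$A_\kappa P=q_2,\qquad-A_\ell P=q_1+\nu,\qquad\nu\perp H_1.\tag{11}$$
The function $\nu$ has bounded $L_2$ norm and lies in a fixed finite-dimensional space of smooth functions. So its sup norm and Lipschitz constant are bounded too.

The integral terms in (11) are bounded by the Cauchy–Schwarz inequality. Solving (11) for $P(y)$ and $P(y+1)$ shows that $P$ is bounded. The integral terms $\int_y^{y+1}P(s)k'(s-y)\,ds$ are then Lipschitz in $y$. Solving again shows that $P$ is $C$-Lipschitz on each of $(0,1)$ and $(1,2)$.

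Expand $\int A_\kappa P\,dD\ell-\int A_\ell P\,dD\kappa$, using the continuous extensions of the integrands to $[0,1]$. Everything cancels except the two one-sided values of $P$ at $1$. Also $\int\nu\,dD\kappa=0$, because $\widetilde{D\kappa}/Q$ is entire. We obtain
$$\kappa(0)\ell(1)\{P(1+)-P(1-)\}=\int q_1\,dD\kappa+\int q_2\,dD\ell.\tag{12}$$

*Step 3: a function with vanishing moments that detects the jump.* Let $K\ge p$ be an integer, let $a\ge2$, and put $\Lambda=a(K+N)$. Define
$$\chi_0=\Lambda\big(1_{(1-1/\Lambda,1)}-1_{(1,1+1/\Lambda)}\big).$$
Let $\chi_1$ be $\chi_0$ minus its $L_2[0,2]$ projection onto the polynomials of degree below $K+N$. Then $\|\chi_1\|_2^2\le2\Lambda$.

Let $P$ be any function bounded by $C$ and $C$-Lipschitz on each side of $1$. With the Legendre basis $L_j$ of Lemma 4 below, we have $\langle\chi_0,L_0\rangle=0$. For $j\ge1$, that lemma gives $|\langle\chi_0,L_j\rangle|\le Cj/\Lambda$ and $|\langle P,L_j\rangle|\le C/j$. Hence
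$$\langle\chi_1,P\rangle=P(1-)-P(1+)+O(1/a),\tag{13}$$
uniformly in $K$.

Put $\chi_2(s)=e^{-u(s-1)}\chi_1(s)$. It also satisfies (13), and $\tilde\chi_2$ has a zero of order at least $K+N$ at $u$. The operator
$$\mathcal Ih(s)=\int_s^2e^{u(s'-s)}h(s')\,ds'$$
satisfies $\widetilde{\mathcal Ih}(z)=\{\tilde h(z)-\tilde h(u)\}/(z-u)$. Write $Q(z)/(z-u)^N=1+\sum_{j=1}^N\alpha_j(z-u)^{-j}$, and set
$$\chi=\chi_2+\sum_{j=1}^N\alpha_j\mathcal I^j\chi_2,\qquad\text{so that}\qquad\tilde\chi(z)=\frac{Q(z)\tilde\chi_2(z)}{(z-u)^N}.$$
Then $\chi\in H_2$ and $\|\chi\|_2\le C\sqrt\Lambda$. The adjoint of $\mathcal I$ maps bounded functions to Lipschitz functions on $[0,2]$, which have no jump. So $\langle\mathcal I^j\chi_2,P\rangle=O(1/a)$ for $j\ge1$, and $\chi$ satisfies (13) as well.

*Step 4: the transform.* Set $(\phi,\varphi)=\kappa(0)\ell(1)\mathcal R^{-1}\chi$, and define
$$g_w(y;u,t)=\frac{e^{-wty}\{\phi(y)+wt\varphi(y)\}}{\kappa(y)}-\frac{\tilde\phi(u)}{\tilde\kappa(u)}.$$
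Then
$$M_w(\theta)=\frac{(\tilde\phi+wt\tilde\varphi)(\theta-wt)}{\tilde\kappa(\theta)}-\frac{\tilde\phi(u)}{\tilde\kappa(u)}.$$
By (12) and (13),
$$\langle\phi,q_1\rangle+\langle\varphi,q_2\rangle=-\int q_1\,dD\kappa-\int q_2\,dD\ell+O(1/a).$$
Take the test functions $e^{zy}$ and $ye^{zy}$. On each fixed real interval, this gives $\tilde\phi=z\tilde\kappa+O(1/a)$ and $\tilde\varphi=z\tilde\ell+O(1/a)$ in the $C^1$ norm. Therefore $M_w'=1+O(1/a)$ on $J$. Fix $a$ large, independently of $K$. Since $M_0(u)=0$, conditions (T1) and (T3) hold with constants free of $K$.

Next,
$$M_1(\eta+t)-M_0(\eta)=\frac{t(\tilde\varphi\tilde\kappa-\tilde\phi\tilde\ell)(\eta)}{\tilde\kappa(\eta)\tilde\kappa(\eta+t)}=-\frac{t\kappa(0)\ell(1)}{\tilde\kappa(\eta)\tilde\kappa(\eta+t)}\cdot\frac{Q(\eta)}\eta\cdot\frac{e^u\tilde\chi_1(\eta-u)}{(\eta-u)^N}.$$
Here $Q(\eta)/\eta$ is a polynomial. The vanishing moments of $\chi_1$ give
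$$|\tilde\chi_1(\zeta)|\le\|\chi_1\|_1\,e^{2|\zeta|}\frac{(2|\zeta|)^{K+N}}{(K+N)!}.$$
Since $K\ge p$ and $I$ is bounded, (T2) holds with $B(v)=C^Kv^p/K!$.

The function $\chi$ does not depend on $t$. So $g_w$, $\partial_tg_w$ and $\partial_t^2g_w$ are continuous in $(u,t)$ as elements of $L_2[0,1]$, with norms at most $C\sqrt K$. Choose the jointly measurable version of $g_w$ given by Taylor's formula in $t$ with integral remainder. Then (T4) holds with $S=C\sqrt K$ and
$$\bar g=\sum_w\Big(|g_w|_{t=0}+|\partial_tg_w|_{t=0}+\int_{-b}^b|\partial_t^2g_w|\,dt\Big).$$

Finally, the definition of $K_n$ gives
$$\tfrac12\log(16+n\epsilon^{2p})\le K_n\log K_n\le\log(16+n\epsilon^{2p}).\tag{14}$$
Take $K=\lceil C_2K_n\rceil$ with $C_2$ large. From $K!\ge(K/e)^K$ and (14), we get $C^K\epsilon^p/K!\le n^{-1/2}$. Lemma 1 gives the upper bound. ∎

**Proof of Proposition 3, lower bound.** By Lemma 3, it suffices to prove $R_n\ge c(K_n/n)^{1/2}$ when $K_n$ exceeds a large constant. As in moment matching arguments (Cai and Low, 2011), we build two priors from a polynomial approximation.

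Replace $\kappa$ by $F_u$, so that the midpoint of $I$ is $0$. Let $f_\theta$ be the Lebesgue density of $F_\theta$. Fix $\tau\in(0,b/2)$ satisfying (9), and put $k_w=f_{w\tau}$.

At $t=\tau$, the functions $\tilde\kappa$ and $\tilde\ell$ have no common zero. Steps 1 and 2 therefore remain valid with $Q(z)=z$, and $\nu$ in (11) is then constant. Take $q_2(y)=\psi'(\tau)-y$ and $q_1=q_2/\tau$. Since $k_1$ is proportional to $\kappa+\tau\ell$, we obtain a function $P$, Lipschitz on each side of $1$, for which $A_{k_0}P=q_2$ and $A_{k_1}P$ is constant. The identity $k_0*Dk_1=k_1*Dk_0$ gives $\int k_0A_{k_1}P=\int k_1A_{k_0}P=0$. Hence
$$A_{k_0}P=\psi'(\tau)-y,\qquad A_{k_1}P=0.\tag{15}$$

Fix $0<r_0\le1$ with $[0,r_0]\subset I$. For an integer $K\ge1$, put $\eta_j=r_0j/K$. The map
$$x(s)=2\,\frac{e^{r_0s/K}-1}{e^{2r_0/K}-1}$$
is a bijection of $[0,2]$. It is bi-Lipschitz uniformly in $K$, and $x(1)\in[1/2,1]$. By Lemma 4, truncating the Legendre series of $P\circ x^{-1}$ at degree $K$ leaves an $L_2$ error of at most $CK^{-1/2}$. Substituting $x(s)$ gives a function
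$$P_K(s)=\sum_{j=0}^Kd_je^{\eta_js},\qquad\|P_K-P\|_2\le CK^{-1/2},\qquad\sum_j|d_j|\le(CK)^K.$$
The last bound holds because the absolute coefficients of $L_j$ sum to at most $C^{j+1}$, while those of $x$, as a polynomial in $e^{r_0s/K}$, sum to at most $CK$.

Define the signed measure
$$\mu=\sum_jd_j\eta_j\tilde k_0(\eta_j)\tilde k_1(\eta_j)\,\delta_{\{\eta_j\}}.$$
We have $f_{\eta+w\tau}(y)=k_w(y)e^{\eta y}/\tilde k_w(\eta)$ and $A_ke^{\eta\,\cdot}(y)=-\eta\tilde k(\eta)e^{\eta y}$. Therefore $\int f_{\eta+w\tau}\,d\mu=-k_wA_{k_{1-w}}P_K$. Since $\partial_\tau f_\tau=k_1\{y-\psi'(\tau)\}$, equation (15) gives
$$\Big\|\int f_\eta\,d\mu\Big\|_2+\Big\|\int f_{\eta+\tau}\,d\mu-\partial_\tau f_\tau\Big\|_2\le CK^{-1/2}.\tag{16}$$
Integrating the first function shows that $|\mu(I)|\le CK^{-1/2}$. Subtract $\mu(I)\delta_{\{0\}}$ from $\mu$. Then (16) still holds, $\mu(I)=0$, and the total variation satisfies $1+\|\mu\|\le(C_3K)^K$ for a constant $C_3\ge1$.

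Take $K=\lfloor c'K_n\rfloor\ge1$ with $c'$ small. By (14), $K(C_3K)^K\le\sqrt n\,\epsilon^p$. Put $h=c''(K/n)^{1/2}$, so that
$$h(1+\|\mu\|)\le c''\epsilon^pK^{-1/2}.\tag{17}$$
Let $\mu^\pm$ be the positive and negative parts of $\mu$, and define
$$G^\pm=\{1-h\mu^\pm(I)\}\delta_{\{0\}}+h\mu^\pm,$$
with $e=1/2$. By (17), $(\tau,G^+)$ and $(\tau+h,G^-)$ are configurations for small $c''$.

Since $G^+-G^-=h\mu$, their control densities differ by $h\int f_\eta\,d\mu$. Their treated densities differ by
$$\int(f_{\eta+\tau+h}-f_{\eta+\tau})\,dG^--h\int f_{\eta+\tau}\,d\mu=h\Big(\partial_\tau f_\tau-\int f_{\eta+\tau}\,d\mu\Big)+O\{h^2(1+\|\mu\|)\}.$$
By (16) and (17), both differences have $L_2$ norm at most $ChK^{-1/2}=Cc''n^{-1/2}$. All these densities are bounded below on $[0,1]$. The squared Hellinger distance is therefore at most $1/(4n)$ for small $c''$, and Lemma 2 gives $R_n\ge h/8$. ∎

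**Lemma 4.** *Let $L_j$ be the orthonormal Legendre polynomials on $[0,2]$, and let $j\ge1$. Then $|L_j'|\le Cj$ on $[1/2,3/2]$. If $P$ is bounded by $1$ and is $1$-Lipschitz on each side of a point $s_0\in[1/2,3/2]$, then $|\langle P,L_j\rangle|\le C/j$.*

*Proof.* The $L_j$ are uniformly bounded on $[1/4,7/4]$ (Szegő, 1975, Theorem 7.3.3). Bernstein's inequality for polynomial derivatives gives the first assertion.

The primitive $\int_0^sL_j$ is a linear combination of $L_{j+1}$ and $L_{j-1}$ with coefficients $O(1/j)$. It vanishes at $0$ and $2$, has $L_2$ norm $O(1/j)$, and is $O(1/j)$ at $s_0$. Integration by parts on each side of $s_0$ gives the second assertion. ∎

### A.4 Remaining families

**Proof of Proposition 4.** Let $\rho_\zeta(y)=\sum_{j>K}(\zeta y)^j/j!$, and let $\rho_\zeta'$ be its derivative in $y$. For $\theta,\theta+\zeta\in J$, equation (7) gives
$$\mathbb E_{\theta+\zeta}q_K(Y;\theta)-\zeta=\frac{\mathbb E_\theta[q_K(Y;\theta)\rho_\zeta(Y)-\rho_\zeta'(Y)]}{\mathbb E_\theta e^{\zeta Y}}.\tag{18}$$

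For part 1, fix $K\ge p$. The moment matrix $H_\theta=(\mathbb E_\theta Y^{i+j})_{0\le i,j\le K}$ is invertible and smooth in $\theta$, so the coefficients of $q_K$ are smooth. Thus (18) is smooth and vanishes to order $K+1$ at $\zeta=0$. Conditions (T1), (T2), (T3′) and (T4) follow, with $B(v)=Cv^p$ and $S=C$. Apply Lemma 1, noting that the bound is trivial for $\epsilon>\epsilon_0$.

For part 2, there is a set of positive Lebesgue measure on which $F_\theta(dy)\ge c\,dy$ for all $\theta\in J$. A polynomial $q$ of degree at most $K$ with $\mathbb E_\theta q^2=1$ is bounded by $C$ on half of this set.

The Remez inequality states that a polynomial of degree $K$ bounded by $1$ on a fraction $\alpha$ of an interval is bounded by $(4/\alpha)^K$ on the whole interval. Hence $q$ is bounded by $C^K$ on the convex hull of the support, and its coefficients are also at most $C^K$. Therefore $\|H_\theta^{-1}\|\le C^K$.

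The moments in (7) and their $\theta$-derivatives are at most $C^K$. So $|q_K|+|\partial_\theta q_K|\le C^K$ on the support. It follows that (18) is at most $C^K|\zeta|^{K+1}/K!$ in absolute value, and that its $\zeta$-derivative is at most $C^K/K!$.

For all large $K$, conditions (T1) and (T3) thus hold with constants free of $K$, and we may take $B(v)=C^Kv^p/K!$ and $S=C^K$. Choose $K=\lceil C_2K_n\rceil$ as after (14), and apply Lemma 1. ∎
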